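# Limits of unitary convergence bounds for GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liesen's convergence bounds for GMRES use the largest gap in the spectrum of a unitary matrix associated with the run. We ask how much can be gained, in the worst case, by using the whole spectrum and the best possible unitary matrix. Suppose that $A$ is nonsingular and that $\|p(A)\|\le\delta\le 1/2$ for a polynomial $p$ of degree at most $m$ with $p(0)=1$. With a suitable scaling, Liesen's RQ bound falls to $1/2$ within $75m^2$ steps. For every $\delta>0$ and all large $m$ we construct a symmetric positive definite system in this class for which the min-max bound on the spectrum of *every* unitary matrix with the same residual norms stays above $1/2$ for $cm^2/(\log^* m)^2$ steps. Here $c>0$ is an absolute constant and $\log^*$ is the iterated logarithm. For $0<\delta\le e^{-7m^2}$ we prove that $m^2/(\log^* m)^2$ is the exact worst-case order.

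**Key words.** GMRES method, convergence analysis, unitary Hessenberg matrices, logarithmic capacity, lower bounds

**AMS Subject Classifications.** 65F10, 15B10, 30C85, 41A10

## 1 Introduction

When the GMRES algorithm of Saad and Schultz [12] is applied to a nonsingular linear system

$$Ax=b,\qquad A\in\mathbf C^{N\times N},\quad b\in\mathbf C^N, \tag{1.1}$$

its residual norms can be reproduced by GMRES for a unitary matrix [6]. Liesen [10] turned this fact into convergence bounds in two steps. He first bounded the residual norms by a polynomial min-max problem on the spectrum of a unitary matrix. He then replaced this spectrum by the arc complementary to its largest gap.

Both steps seem to leave room for improvement. Many unitary matrices, with different spectra, produce the same residual norms, and the second step discards all gaps but one. Carpentieri [2] recently identified the unitary matrix with the largest gap. To our knowledge, it has not been determined what can be achieved when the matrix is free and the whole spectrum is used.

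We study this question for matrices that satisfy

$$\min_{p\in\pi_m}\|p(A)\|\le\delta,\qquad 0<\delta\le\tfrac12, \tag{1.2}$$

where $\pi_m$ consists of the polynomials $p$ of degree at most $m$ with $p(0)=1$. For these matrices GMRES reduces the residual norm by the factor $\delta$ in any $m$ consecutive steps. We count the steps that a bound needs to certify a reduction by $1/2$, and obtain three results.

First, with a suitable scaling, the largest gap always certifies this reduction within $75m^2$ steps. Second, there are symmetric positive definite systems satisfying (1.2) for which no unitary matrix with the same residual norms certifies it through its spectrum in fewer than $cm^2/(\log^*m)^2$ steps. Third, if $\delta\le e^{-7m^2}$, then some scaling of Liesen's unitary factor always achieves the latter order. Thus the worst-case step count of Liesen's bound can be improved by at most a factor of order $(\log^*m)^2$, and for very small $\delta$ by exactly this order.

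Section 2 describes the unitary matrices that reproduce a given run, and Section 3 recalls the known bounds. In Section 4 we find residual norms that force the eigenvalues to spread out. Section 5 contains the lower bound, Section 6 the upper bounds and the main theorem, and Section 7 our conclusions.

Exact arithmetic is assumed. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\kappa(\cdot)$ for the condition number, $\Lambda(\cdot)$ for the spectrum, and $\mathbf T$ for the unit circle. For compact $\Omega\subset\mathbf C$ we put

$$\mu_n(\Omega):=\inf_{p\in\pi_n}\max_{z\in\Omega}|p(z)|.$$

By $\log^*x$ we mean the number of times the natural logarithm must be applied to $x$ to reach a value at most one. The letters $c,C,C_1,C_2,\dots$ denote positive absolute constants. The values of $c$ and $C$ may change from line to line.

## 2 Unitary models of a GMRES run

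Let $A$ be nonsingular and let $r_0\ne0$ be the initial residual. The GMRES residuals of the pair $(A,r_0)$ satisfy

$$\|r_n\|=\min_{p\in\pi_n}\|p(A)r_0\|.$$

Multiplying the $j$th residual polynomial by the polynomial in (1.2) shows that (1.2) implies

$$\|r_{j+m}\|\le\delta\|r_j\|\qquad\text{for all } j\ge0. \tag{2.1}$$

Let $d$ be the first index with $r_d=0$. We collect the residual ratios in the vector

$$s(A,r_0):=(s_1,\dots,s_{d-1}),\qquad s_j:=\|r_j\|/\|r_{j-1}\|\in(0,1].$$

**Definition 2.1** *A unitary matrix $U$, of any order, is a unitary model of $(A,r_0)$ if $s(U,v)=s(A,r_0)$ for some $v\neq0$. For $s\in[0,1]^{d-1}$, we let $\mathcal U(s)$ be the set of $d\times d$ unitary upper Hessenberg matrices whose subdiagonal entries have the moduli $s_1,\dots,s_{d-1}$.*

The next two lemmas are known; see [4] and [2, Section 2.1]. We indicate the short proofs.

**Lemma 2.2** *Let $G$ be a nonsingular unreduced upper Hessenberg matrix, and let $G=Q_1R_1$ and $R_1Q_1=Q_2R_2$ be QR-decompositions. Then*

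$$Q_1\in\mathcal U(s(G,e_1)),\qquad Q_2\in\mathcal U(s(G,Ge_1)).$$

*Proof.* The first assertion is the representation of the relative residual norm as a product of moduli of Givens sines [12]. The matrix $R_1Q_1=Q_1^HGQ_1$ is again unreduced upper Hessenberg, and $Q_1e_1$ is a multiple of $Ge_1$. Hence $s(R_1Q_1,e_1)=s(G,Ge_1)$, and the second assertion follows from the first. □

**Lemma 2.3** *Let $s=s(A,r_0)$.*

*(a) Every matrix in $\mathcal U(s)$ is a unitary model of $(A,r_0)$.*

*(b) The spectrum of every unitary model of $(A,r_0)$ contains the spectrum of a matrix in $\mathcal U(s)$.*

*(c) For any fixed $U\in\mathcal U(s)$, the spectra of the matrices in $\mathcal U(s)$ are exactly the sets $\Lambda(DU)$ with $D$ diagonal and unitary.*

*Proof.* For (a), apply Lemma 2.2 to a unitary $G$. For (b), apply it to the Arnoldi matrix of $(U,v)$, which represents $U$ on an invariant subspace.

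For (c), write the members of $\mathcal U(s)$ as products of $d-1$ plane transformations. Two unitary $2\times2$ matrices whose entries have the same moduli differ by diagonal unitary factors on the left and right. By induction on $d$, the members of $\mathcal U(s)$ are the matrices $D_1UD_2$ with $D_1,D_2$ diagonal and unitary. Such a matrix is similar to $D_2D_1U$. □

## 3 A review of bounds based on unitary matrices

Since a unitary model $U$ of $(A,r_0)$ is normal, it yields the bound

$$\frac{\|r_n\|}{\|r_0\|}\le\mu_n(\Lambda(U)). \tag{3.1}$$

We measure the quality of this bound by

$$\tau(U):=\min\{n:\ \mu_n(\Lambda(U))\le\tfrac12\}.$$

Liesen [10] considers the $d\times d$ Arnoldi matrix $H$ of the pair $(A,Ar_0)$. His unitary factors are given by $H=QR=\hat R\hat Q$, with $R$ and $\hat R$ upper triangular. By Lemma 2.2,

$$\hat Q\in\mathcal U(s(A,r_0)),\qquad Q\in\mathcal U(s(A,Ar_0)).$$

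By Lemma 2.3(c), rescaling the diagonals of the triangular factors produces all spectra in these two classes. Liesen proves [10, Theorem 5.3]

$$\frac{\|r_n\|}{\|r_0\|}\le\mu_n(\Lambda(\hat Q)),\qquad \frac{\|r_n\|}{\|r_0\|}\le\kappa(R)\,\mu_n(\Lambda(Q)), \tag{3.2}$$

and combines this with the following estimate.

**Lemma 3.1** ([10, Lemma 5.7]) *Let $0<\phi<2\pi$, $\Omega_\phi:=\{e^{i\alpha}:\phi/2\le\alpha\le2\pi-\phi/2\}$ and $\gamma:=1/\cos(\phi/4)$. For every $n\ge1$ there is a $p\in\pi_n$ with $|p|\le4/(\gamma^n-1)$ on $\Omega_\phi$.*

The value $\mu_n$ is invariant under rotations. Thus, if $d\ge2$ and $\phi$ is the largest angle between consecutive eigenvalues of $\hat Q$, then

$$\frac{\|r_n\|}{\|r_0\|}\le\mu_n(\Lambda(\hat Q))\le\mu_n(\Omega_\phi)\le\frac4{\gamma^n-1}. \tag{3.3}$$

Knizhnerman [8] proved a result in the converse direction. He constructed an equivalent unitary operator and estimated its spectral gap when the field of values of $A$ excludes the origin. Duintjer Tebbens, Meurant, Sadok and Strakoš [4] characterized the unitary models and showed that eigenvector information is needed, besides the eigenvalues, to describe their residual norms. Carpentieri [2] proved that the product of Givens rotations with nonnegative cosines maximizes the largest gap in $\mathcal U(s)$. This determines the best form of the last bound in (3.3) for a given run, but it leaves open how much smaller (3.1) can be.

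Our object of study is therefore

$$T(m,\delta):=\sup_{(A,r_0)}\ \min_U\ \tau(U). \tag{3.4}$$

The supremum is taken over all nonsingular $A$, of any order, that satisfy (1.2), and over all $r_0\ne0$. The minimum is taken over all unitary models of $(A,r_0)$.

## 4 Spectra forced by the residual norms

The residual norms fix only the moduli of the entries of a unitary Hessenberg matrix. The free phases can be used to make eigenvalues from different parts of a run coincide, so that one zero of a polynomial removes many of them. In this section we find residual ratios for which this is possible only to a limited extent.

**General assumptions.** In Sections 4 and 5, $m$ and $M$ are integers with $m\ge180$ and $m\le M\le2^m$. The number $M$ is the largest polynomial degree considered. We put

$$k:=60\log^*m,\qquad L:=\lfloor m/k\rfloor,\qquad q:=8M,\qquad J:=q^8,$$

$$\mathcal L:=\{\ell\in\mathbf Z: L/2<\ell\le L\},\qquad \Theta:=\{j/(2J):j=1,\dots,J\}.$$

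Then $k\le m$, $\ m/2\le kL\le m$ and $|\mathcal L|\ge L/2$.

**Definition 4.1** *For $0\le t\le1/2$, a $t$-set is the set of zeros of a polynomial*

$$w^{k-1}(w-a)+b(1-\bar aw),\qquad |a|=t,\quad |b|=1. \tag{4.1}$$

*We let $s^{\ell,t}$ be the vector of length $k\ell-1$ whose $\ell$th entry is $\sqrt{1-t^2}$ and whose other entries are one.*

The vector $s^{\ell,t}$ describes a run that terminates at step $k\ell$ and stagnates at all earlier steps except step $\ell$.

**Lemma 4.2** *If $U\in\mathcal U(s^{\ell,t})$, then $\Lambda(U)=\{z:z^\ell\in Z\}$ for some $t$-set $Z$.*

*Proof.* After a diagonal unitary similarity, $Ue_j=e_{j+1}$ for $j\ne\ell,k\ell$. Therefore

$$Ue_\ell=u_{11}e_1+u_{21}e_{\ell+1},\qquad Ue_{k\ell}=u_{12}e_1+u_{22}e_{\ell+1},$$

where $u=(u_{ij})$ is a unitary $2\times2$ matrix with $|u_{11}|=t$. Put $a:=u_{11}$ and $b:=\det u$, so that $u_{22}=b\bar a$. Eliminate all components except $x_\ell$ and $x_{k\ell}$ from $Ux=zx$. This shows that $z$ is an eigenvalue if and only if $w=z^\ell$ satisfies

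$$(w-u_{11})(w^{k-1}-u_{22})-u_{12}u_{21}=0.$$

The left hand side is (4.1). □

The key property of a $t$-set is that any three of its points determine $t$ in a stable way.

**Lemma 4.3** *(a) A $t$-set consists of $k$ points of $\mathbf T$. The angles between consecutive points lie between $2\pi/(k+2)$ and $2\pi/(k-1)$.*

*(b) Let $Z$ be a $t$-set and $\tilde Z$ a $\tilde t$-set. If three distinct points of $Z$ each have distance at most $\rho$ from $\tilde Z$, then $|t-\tilde t|\le4k^3\rho$.*

*Proof.* With $f(w):=-\bar b(w-a)/(1-\bar aw)$, the zeros of (4.1) are the solutions of $w^{k-1}f(w)=1$. The function $f$ is an automorphism of the unit disk, and $|f'|\le3$ on the closed disk. As $w$ traverses $\mathbf T$, the argument of $w^{k-1}f(w)$ increases by $2\pi k$, at a rate between $k-1$ and $k+2$. This proves (a). In particular, distinct points of $Z$ have distance at least $4/(k+2)\ge2/k$.

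For (b), let $\tilde a,\tilde b,\tilde f$ belong to $\tilde Z$. Let $w_1,w_2,w_3$ be the three points, and choose $\tilde w_i\in\tilde Z$ with $|w_i-\tilde w_i|\le\rho$. Then

$$|f(w_i)-\tilde f(w_i)|\le|w_i^{1-k}-\tilde w_i^{1-k}|+|\tilde f(\tilde w_i)-\tilde f(w_i)|\le(k+2)\rho\le2k\rho.$$

The function

$$P(w):=(f(w)-\tilde f(w))(1-\bar aw)(1-\bar{\tilde a}w)$$

is a polynomial of degree at most two, and $|P(w_i)|\le\frac92k\rho$. The Lagrange basis polynomials of $w_1,w_2,w_3$ have modulus at most $k^2/4$ at the origin. Since $|f(0)|=t$ and $|\tilde f(0)|=\tilde t$,

$$|t-\tilde t|\le|P(0)|\le3\cdot\tfrac92k\rho\cdot\tfrac14k^2\le4k^3\rho.\qquad\square$$

Now choose one $t$-set for each $t\in\Theta$. Lemma 4.3 implies that, at any one small scale, only a fraction $3/k$ of all points can be strongly concentrated. We can afford to discard these points at about $\log^*m$ scales, and this turns out to control all scales.

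**Lemma 4.4** *For each $t\in\Theta$ let $Z_t$ be a $t$-set, and let $F\subset\mathbf C$ have at most $M$ elements. Then there is a probability measure $\sigma$ on $\mathbf T$, with bounded density, that has the following properties.*

*(a) Every point of its support has the form $we^{i\alpha}$, where $0\le\alpha\le J^{-2}$, $\ w\in\bigcup_tZ_t$, and $|w-\zeta|\ge1/(4J)$ for all $\zeta\in F$.*

*(b) Every arc $I$ of length $\rho\le1/2$ satisfies*

$$\sigma(I)\le C_1\,(\log(1/\rho))^{-11}. \tag{4.2}$$

*Proof.* Let $\sigma_0$ give the mass $1/(Jk)$ to each point of each $Z_t$, counted with multiplicity. Define

$$q_1:=k,\qquad q_{i+1}:=\min\{q,\ \exp(11\,q_i^{1/11})\},$$

and stop at the first index $i_*$ with $q_{i_*}=q$. Until the value $q$ is reached, each step exponentiates the number $q_i^{1/11}>1$. Since $q\le e^m$,

$$i_*\le1+\log^*q\le2+\log^*m\le3\log^*m.$$

For each $i\le i_*$, divide $\mathbf T$ into $\lceil q_i^8\rceil$ equal half-open arcs, the *cells* of level $i$. Call such a cell *heavy* if its $\sigma_0$-mass exceeds $1/q_i$. There are fewer than $q_i$ heavy cells of level $i$.

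Fix an ordered triple of them, with repetitions allowed. Consider those $t\in\Theta$ for which $Z_t$ has three distinct points lying in the three respective cells. By Lemma 4.3(b), any two such $t$ differ by at most $8\pi k^3q_i^{-8}$. Their number is thus at most

$$16\pi k^3q_i^{-8}J+1\le52k^3q_i^{-8}J.$$

Summing over the triples, the fraction of $t\in\Theta$ for which $Z_t$ has three or more points in heavy cells of level $i$ is at most $52k^3q_i^{-5}\le1/k$. The remaining $t$ contribute at most $2/k$ to the mass of these cells. Hence the heavy cells of all levels together have mass at most $3i_*/k<1/4$.

Restrict $\sigma_0$ to the complement of all heavy cells. An arc of length at most $q_i^{-8}$ meets at most two cells of level $i$, so its remaining mass is at most $2/q_i$.

Next remove all points at distance less than $1/(4J)$ from $F$. They lie in at most $M$ arcs of length at most $1/J=q^{-8}$, so this removes mass at most $2M/q=1/4$. At least half of the original mass is left. We normalize the remaining measure and average it over the rotations by angles in $[0,J^{-2}]$. The result is $\sigma$, and (a) holds.

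An arc $I$ of length $\rho$ now satisfies

$$\sigma(I)\le2\Big(\frac1k+\rho\Big),\qquad \sigma(I)\le\frac4{q_i}\ \text{ if }\rho\le q_i^{-8},\qquad \sigma(I)\le J^2\rho.$$

The first inequality comes from Lemma 4.3(a), and the last from the averaging. There are four cases.

- If $\rho>k^{-8}$, then $\sigma(I)\le4\rho^{1/8}$.
- If $q_{i+1}^{-8}<\rho\le q_i^{-8}$, then $\log(1/\rho)\le88q_i^{1/11}$, so $\sigma(I)\le4\cdot88^{11}(\log(1/\rho))^{-11}$.
- If $J^{-4}\le\rho\le J^{-1}$, then $\sigma(I)\le4/q\le4\rho^{1/32}$.
- If $\rho<J^{-4}$, then $\sigma(I)\le\rho^{1/2}$.

In each case (4.2) follows. □

## 5 A lower bound for all unitary models

We use two classical facts on the logarithmic capacity of a compact set $Y$; see [11, Chapter 5]. A monic polynomial of degree $n$ has maximum modulus at least $\operatorname{cap}(Y)^n$ on $Y$. Moreover, $\operatorname{cap}(Y)\ge e^{-\mathcal E(\nu)}$ for every probability measure $\nu$ on $Y$, where

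$$\mathcal E(\nu):=\iint\log\frac1{|z-w|}\,d\nu(z)\,d\nu(w).$$

For $p\in\pi_n$, the polynomial $z^n\overline{p(1/\bar z)}$ is monic and has the same modulus as $p$ on $\mathbf T$. Hence

$$\mu_n(Y)\ge\operatorname{cap}(Y)^n\ge e^{-n\mathcal E(\nu)}\qquad\text{for }Y\subset\mathbf T. \tag{5.1}$$

If $\nu$ has a bounded density on $\mathbf T$, then expanding the logarithm gives

$$\mathcal E(\nu)=\sum_{h\ge1}\frac{|\hat\nu(h)|^2}{h},\qquad \hat\nu(h):=\int z^{-h}\,d\nu(z).$$

The next lemma is the source of the exponent two in our result. For a single $\ell$, the same construction gives energy $O(1/L)$. Averaging over $\ell$ gains another factor $1/L$. Fourier estimates averaged over integer dilations are used in a related way by Alon and Peres [1].

**Lemma 5.1** *For each $\ell\in\mathcal L$ let $\sigma_\ell$ be a probability measure on $\mathbf T$ with bounded density that satisfies (4.2). Then the set*

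$$Y:=\bigcup_{\ell\in\mathcal L}\{z:z^\ell\in\operatorname{supp}\sigma_\ell\}$$

*carries a probability measure $\nu$ with $\mathcal E(\nu)\le C/L^2$.*

*Proof.* Let $\nu_\ell$ be the measure that is invariant under rotation by $2\pi/\ell$ and is mapped to $\sigma_\ell$ by $z\mapsto z^\ell$. Then $\hat\nu_\ell(h)=\hat\sigma_\ell(h/\ell)$ if $\ell$ divides $h$, and $\hat\nu_\ell(h)=0$ otherwise. Let $\nu$ be the average of the $\nu_\ell$, and put

$$\Delta(h):=\#\{\ell\in\mathcal L:\ell\mid h\},\qquad S(h):=\sum_{\ell\in\mathcal L,\ \ell\mid h}|\hat\sigma_\ell(h/\ell)|^2\le\Delta(h).$$

By the Cauchy–Schwarz inequality,

$$|\hat\nu(h)|^2\le4L^{-2}\Delta(h)S(h)\le4L^{-2}\Delta(h)^{3/2}S(h)^{1/2}. \tag{5.2}$$

Let $x=2^i$ with $i\ge1$. We estimate sums over $1\le h\le xL/2$. In this range all quotients $h/\ell$ are less than $x$.

Convolve $\sigma_\ell$ with the uniform distribution on an arc of length $1/x$. With respect to normalized arc length, the resulting density has integral one and is at most $Cxi^{-11}$, by (4.2). Its squared $L^2$ norm is therefore at most $Cxi^{-11}$. For $1\le j\le x$, its $j$th Fourier coefficient has modulus at least $|\hat\sigma_\ell(j)|/2$. Parseval's identity and summation over $\ell$ give

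$$\sum_{h\le xL/2}S(h)\le CLx\,i^{-11}. \tag{5.3}$$

Next, $\Delta(h)$ is at most the number of divisors $j\le x$ of $h$. Hence

$$\sum_{h\le xL/2}\Delta(h)^3\le xL\sum_{j_1,j_2,j_3\le x}\frac1{\operatorname{lcm}(j_1,j_2,j_3)}\le xL(1+\log x)^7\le CLx\,i^7. \tag{5.4}$$

To justify the second inequality, associate with a triple seven integers $g_E$, one for each nonempty $E\subseteq\{1,2,3\}$. Each prime power $p^r$ dividing the least common multiple contributes one factor $p$ to $g_E$, where $E=\{v:p^r\mid j_v\}$. Then $j_v=\prod_{E\ni v}g_E$, and the least common multiple is $\prod_Eg_E$. The $g_E$ determine the triple and are at most $x$, so the sum over the triples is at most $(\sum_{g\le x}1/g)^7$.

From (5.2)–(5.4) and the Cauchy–Schwarz inequality,

$$\sum_{h\le xL/2}|\hat\nu(h)|^2\le C\,\frac xL\,i^{-2}.$$

The frequencies $xL/4<h\le xL/2$ thus contribute at most $CL^{-2}i^{-2}$ to $\mathcal E(\nu)$. Since $\hat\nu(h)=0$ for $1\le h\le L/2$, summation over $i\ge1$ completes the proof. □

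**Theorem 5.2** *Let $X\subset\mathbf T$ be compact. Suppose that for each $\ell\in\mathcal L$ and $t\in\Theta$ there is a $t$-set $Z_{\ell,t}$ with $\{z:z^\ell\in Z_{\ell,t}\}\subseteq X$. Then*

$$\mu_n(X)\ge\exp\Big(-C_2\,\frac{n(\log^*m)^2}{m^2}\Big),\qquad n=1,\dots,M. \tag{5.5}$$

*Proof.* Let $p\in\pi_n$. For each $\ell\in\mathcal L$, apply Lemma 4.4 to the sets $Z_{\ell,t}$ and to $F=\{\zeta^\ell:p(\zeta)=0\}$. Call the resulting measure $\sigma_\ell$, and define $Y$ as in Lemma 5.1.

Every $y\in Y$ lies within $J^{-2}$ of a point $x\in X$ such that $|x^\ell-\zeta^\ell|\ge1/(4J)$ for some $\ell\in\mathcal L$ and all zeros $\zeta$ of $p$. If $|x-\zeta|\le1/m$, then $|x^\ell-\zeta^\ell|\le3m|x-\zeta|$. So in any case $|x-\zeta|\ge1/(12mJ)$. It follows that

$$\frac{|p(y)|}{|p(x)|}=\prod_\zeta\frac{|y-\zeta|}{|x-\zeta|}\le\Big(1+\frac{12m}J\Big)^n\le e^{n/m^2}.$$

By (5.1) and Lemma 5.1,

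$$\max_X|p|\ge e^{-n/m^2}\max_Y|p|\ge e^{-n/m^2-Cn/L^2}.$$

Since $L\ge m/(120\log^*m)$, this proves (5.5). □

It remains to place all the vectors $s^{\ell,t}$ in one run for a matrix that satisfies (1.2). We use widely separated eigenvalues, which GMRES removes one at a time, starting with the largest.

**Lemma 5.3** *Let $s\in(0,1]^{d-1}$ and $\varepsilon>0$. There is a vector $v\in\mathbf R^d$ with positive entries such that, for all sufficiently large $\beta$, the residual ratios of $(\operatorname{diag}(\beta,\beta^2,\dots,\beta^d),v)$ differ from $s$ by at most $\varepsilon$ in each entry.*

*Proof.* After a small perturbation we may assume that all $s_j<1$. Put $f_0:=1$ and $f_j:=s_1\cdots s_j$, and define $v$ by

$$v_1^2+\dots+v_{d-j}^2=f_j^2,\qquad j=0,\dots,d-1.$$

Fix $1\le j<d$. The polynomial $\prod_{i>d-j}(1-z/\beta^i)$ shows that $\|r_j\|\le f_j$.

Conversely, the $j$th residual polynomial $p$ satisfies $|p(\beta^i)|\le1/v_i$ for all $i$. Interpolate $p$ at $0$ and at the $j$ largest eigenvalues, and evaluate at $\beta^i$ with $i\le d-j$. As $\beta\to\infty$, the Lagrange basis polynomial of the node $0$ tends to one there. The basis polynomial of a node $\beta^r$ has the value

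$$\beta^{i-r}\prod_{h>d-j,\ h\ne r}\frac{\beta^i-\beta^h}{\beta^r-\beta^h}=O(1/\beta).$$

Hence $p(\beta^i)\to1$ for $i\le d-j$, and $\|r_j\|\to f_j$. □

**Theorem 5.4** *Let $m\ge180$, $\ m\le M\le2^m$ and $\delta>0$. There is a real symmetric positive definite tridiagonal matrix $A$, of order at most $2m^2(8M)^8$, with the following properties for $r_0=e_1$.*

*(a) Some $p\in\pi_m$ satisfies $\|p(A)\|\le\delta$.*

*(b) Every unitary model $U$ of $(A,r_0)$ or of $(A,Ar_0)$ satisfies*

$$\mu_n(\Lambda(U))\ge\exp\Big(-2C_2\,\frac{n(\log^*m)^2}{m^2}\Big),\qquad n=1,\dots,M.$$

*(c) The largest spectral gap of every such $U$ is at most $13/m$.*

*In particular, (b) and (c) hold for both factors $Q$ and $\hat Q$ in (3.2), under every scaling.*

*Proof.* Let $\varepsilon>0$. Apply Lemma 5.3 to all vectors $s^{\ell,t}$ with $\ell\in\mathcal L$ and $t\in\Theta$, using one common value of $\beta$. Let $(D_\ell,v_{\ell,t})$ be the resulting pairs. Their orders are $k\ell\le m$.

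Let $B_{\ell,t}$ and $B'_{\ell,t}$ be the unreduced symmetric tridiagonal matrices that the Lanczos process produces from $(D_\ell,v_{\ell,t})$ and $(D_\ell,D_\ell^{-1}v_{\ell,t})$, respectively. Then

$$s(B_{\ell,t},e_1)=s(B'_{\ell,t},B'_{\ell,t}e_1)=s(D_\ell,v_{\ell,t}). \tag{5.6}$$

Let $A_0$ be the direct sum of all $B_{\ell,t}$ and $B'_{\ell,t}$. Its order is independent of $\varepsilon$ and at most $2m^2J$. Its spectrum lies in $\{\beta,\dots,\beta^m\}$, so it is annihilated by

$$p(z):=\prod_{i=1}^m(1-z/\beta^i).$$

Let $A$ be obtained from $A_0$ by replacing the zero sub- and superdiagonal entries between consecutive blocks by $\eta>0$. For small $\eta$, the matrix $A$ is positive definite and unreduced, and (a) holds.

With positive diagonals in the triangular factors, the matrices $Q_1$ and $Q_2$ of Lemma 2.2 are defined for every nonsingular $G$. They depend continuously on $G$ and respect direct sums. By (5.6), we can therefore choose $\eta$ so small that the following also hold.

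- Both $s(A,e_1)$ and $s(A,Ae_1)$ have entries at most $\varepsilon$ at the junctions of the blocks.
- Inside the block $B_{\ell,t}$, the entries of $s(A,e_1)$ are within $2\varepsilon$ of $s^{\ell,t}$.
- Inside the block $B'_{\ell,t}$, the entries of $s(A,Ae_1)$ are within $2\varepsilon$ of $s^{\ell,t}$.

We claim that (b) and (c) hold when $\varepsilon$ is small. Otherwise, by Lemma 2.3(b), there is a sequence $\varepsilon\to0$ with matrices $U_\varepsilon$ in $\mathcal U(s(A,e_1))$ or $\mathcal U(s(A,Ae_1))$ that violate one of them. Pass to a subsequence along which the choice of the class and the violated inequality are fixed, and $U_\varepsilon\to U$.

The limit $U$ is unitary and block triangular, hence block diagonal. It has a block in $\mathcal U(s^{\ell,t})$ for every $\ell\in\mathcal L$ and $t\in\Theta$. By Lemmas 4.2 and 4.3(a) with $\ell=L$, its largest gap is at most $2\pi/((k-1)L)<13/m$. The largest gap depends continuously on the matrix, so the violated inequality is not (c).

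Thus (b) fails for a fixed $n\le M$, as witnessed by polynomials $p_\varepsilon\in\pi_n$. By Lemma 4.2 and Theorem 5.2, the set $X=\Lambda(U)$ satisfies (5.5). In particular, it has at least $n+1$ points. Interpolation at $n+1$ eigenvalues of $U_\varepsilon$ with distinct limits shows that the coefficients of $p_\varepsilon$ are bounded. A limit point of the $p_\varepsilon$ then contradicts (5.5). □

## 6 Upper bounds

### 6.1 The bound from the largest gap

For $s=s(A,r_0)$ with $d\ge2$, put $c_j:=(1-s_j^2)^{1/2}$. Let $G_j$ be the rotation

$$\begin{bmatrix}c_j&-s_j\\ s_j&c_j\end{bmatrix}$$

in the coordinates $j$ and $j+1$, and define

$$U_+:=G_1\cdots G_{d-1}\in\mathcal U(s).$$

Up to sign and diagonal similarity, this is the matrix studied in [8] and [2]. The following estimate of its gap allows stagnation in individual steps.

**Theorem 6.1** *If $d\ge2$ and (2.1) holds with $\delta=1/2$, then the largest gap $\phi$ of $U_+$ satisfies $\tan(\phi/4)\ge1/(4m)$. For the corresponding scaling of $\hat Q$, the right hand side of (3.3) is at most $1/2$ for $n\ge75m^2$. In particular, $\tau(U_+)\le75m^2$.*

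*Proof.* Let $u=U_+x$. Applying the rotations one after another defines a vector $y$ with $y_d=x_d$, $\ y_1=u_1$ and

$$y_j=c_jx_j-s_jy_{j+1},\qquad u_{j+1}=s_jx_j+c_jy_{j+1}.$$

Let $W$ be the matrix with subdiagonal entries $s_j/(1+c_j)$ and zeros elsewhere. The above equations give

$$u-y=W(x+y),\qquad x-y=W^T(u+y).$$

Hence $(I+W)(x+y)=x+u=(I+W^T)(u+y)$, and

$$x-u=\big[(I+W)^{-1}-(I+W^T)^{-1}\big](x+u).$$

By (2.1), a product of $m$ consecutive $s_j$ is at most $1/2$. Therefore $\|W^j\|\le2^{-\lfloor j/m\rfloor}$ and $\|(I+W)^{-1}\|\le2m$. It follows that

$$\|x-U_+x\|\le4m\|x+U_+x\|.$$

Every eigenvalue $e^{i\alpha}$ of $U_+$ thus satisfies $|\tan(\alpha/2)|\le4m$. This leaves a gap around $-1$ of length at least $4\arctan(1/(4m))$.

Finally, $\gamma^2\ge1+1/(16m^2)$ gives $\log\gamma\ge1/(34m^2)$, so $\gamma^n\ge9$ for $n\ge75m^2$. □

**Remark 6.2** The arc $\Omega_\phi$ has capacity $\cos(\phi/4)$, so $\mu_n(\Omega_\phi)\ge\cos^n(\phi/4)$ by (5.1). Theorem 5.4(c) then shows that, for every $\delta>0$, the order $m^2$ is optimal for bounds that replace the spectrum by one arc.

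### 6.2 Rotating finite sets

We now show that the factor $(\log^*m)^2$ in Theorem 5.4 cannot be removed. We need a result of Lachance, Saff and Varga [9] and Halász [7]: for every $m\ge1$ there is a polynomial $g$ with

$$g\in\pi_m,\qquad g(1)=0,\qquad \max_{\mathbf T}|g|\le e^{2/m}. \tag{6.1}$$

The proof below moves points into a thin set one at a time, by rapidly decreasing rotations. This device is familiar from constructions of thin sets that contain copies of all finite sets; cf. [5, 3].

**Lemma 6.3** *Suppose that $K:=\lfloor(\log^*m)/4\rfloor\ge12$. There is a polynomial $p$ of degree at most $73m^2/K^2$, with $p(0)=1$ and $\max_{\mathbf T}|p|\le2e^{6m}$, such that every set of at most $m$ points of $\mathbf T$ has a rotated copy on which $|p|\le1/4$.*

*Proof.* Apply Lemma 3.1 with $\phi=2K/m$ and degree $n_0:=\lceil64m^2/K^2\rceil\le65m^2/K^2$. Since $\log\gamma\ge K^2/(8m^2)$, we obtain $p_0\in\pi_{n_0}$ with

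$$|p_0(e^{i\alpha})|\le\frac4{e^8-1}<\frac18\qquad\text{for }K/m\le|\alpha|\le\pi. \tag{6.2}$$

The sum $|p_0(e^{i\alpha})|^2+|p_0(e^{-i\alpha})|^2$ is a polynomial of degree at most $2n_0$ in $\cos(\alpha/2)$. It is bounded by one when this variable lies in $[-1/\gamma,1/\gamma]$. The extremal growth property of the Chebyshev polynomials gives

$$\max_{\mathbf T}|p_0|\le\big(\gamma+\sqrt{\gamma^2-1}\big)^{n_0}\le e^{n_0K/m}\le e^{6m}. \tag{6.3}$$

Put $\rho_0:=1/m$, and for $j=1,\dots,K$ define

$$b_j:=\frac{11K^4}{m\rho_{j-1}},\qquad \rho_j:=\frac{e^{-b_j}}{2m},\qquad \Gamma_j:=\{e^{i\alpha}:\alpha\in\rho_{j-1}\mathbf Z,\ |\alpha|\le5K/m\}.$$

Then $|\Gamma_j|\le b_j/K^3$ and $\rho_j\le\rho_{j-1}/2$. Moreover, $b_1=11K^4$ and $b_{j+1}=2b_1e^{b_j}\le\exp(e^{b_j})$. Hence

$$\log^*b_j\le\log^*(11K^4)+2K<4K\le\log^*m,$$

so all $b_j$ are less than $m$. With $g$ from (6.1) and $a_j:=\lceil7m/b_j\rceil\le8m/b_j$, define

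$$p(z):=p_0(z)\prod_{j=1}^K\ \prod_{\zeta\in\Gamma_j}g(z/\zeta)^{a_j}.$$

There are at most $8m/K^2$ factors $g$, counted with multiplicity. So $p$ has degree at most $73m^2/K^2$, and any product of some of these factors is bounded on $\mathbf T$ by $e^{16/K^2}\le2$. By (6.2) and (6.3), we have $|p|\le1/4$ on $\Omega_\phi$ and $|p|\le2e^{6m}$ on $\mathbf T$.

If $z\in\mathbf T$ lies within $\rho_j$ of some $\zeta\in\Gamma_j$, Bernstein's inequality gives $|g(z/\zeta)|\le2m\rho_j=e^{-b_j}$. For such $z$,

$$|p(z)|\le2e^{6m}e^{-a_jb_j}\le2e^{-m}\le\tfrac14. \tag{6.4}$$

Now take any set of at most $m$ points. Averaged over all rotations, the number of its points in the arc $|\alpha|\le3K/m$ is at most $3K/\pi$. Choose a rotation for which this arc contains only points $z_1,\dots,z_h$ with $h\le K$. For $j=1,\dots,h$ in turn, rotate the whole set by an angle of modulus at most $\rho_{j-1}/2$ so that $z_j$ falls on $\Gamma_j$.

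The moduli of these angles add up to at most $1/m$. Therefore each step is possible, and all other points remain in $\Omega_\phi$. The rotations after step $j$ move $z_j$ by at most $\rho_j$, so (6.4) applies to its final position. □

### 6.3 The bound from the whole spectrum

**Theorem 6.4** *If $m\ge2$ and (2.1) holds with $\delta\le e^{-7m^2}$, then there is a $U\in\mathcal U(s(A,r_0))$ with*

$$\tau(U)\le C\,\frac{m^2}{(\log^*m)^2}.$$

*Equivalently, this holds for some scaling of $\hat Q$.*

*Proof.* The case $d=1$ is trivial, and for $\log^*m<48$ the claim follows from Theorem 6.1. So assume $d\ge2$ and $\log^*m\ge48$, and let $p$ be the polynomial of Lemma 6.3.

Put $\eta:=e^{-7m}$. Among any $m$ consecutive ratios $s_j$, at least one is at most $\eta$. Cut the index set $\{1,\dots,d\}$ after every $j$ with $s_j\le\eta$. The resulting blocks have size at most $m$. Let $U_0$ be the corresponding block diagonal part of $U_+$.

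For $i<j$, the entry $(i,j)$ of $U_+$ has modulus at most $s_i\cdots s_{j-1}$. Hence every absolute row sum and column sum of $U_+-U_0$ is at most

$$\eta+m(\eta+\eta^2+\cdots)\le3m\eta.$$

So $\|U_+-U_0\|\le3m\eta$, and the singular values of $U_0$ lie within $3m\eta$ of one. The unitary polar factor $V$ of $U_0$ is therefore block diagonal with $\|U_+-V\|\le6m\eta$.

Apply Lemma 6.3 to the spectrum of each block of $V$. This gives a diagonal unitary $D$, constant on each block, with $|p|\le1/4$ on $\Lambda(DV)$. Put $U:=DU_+\in\mathcal U(s)$. Since $DV$ is normal, every eigenvalue of $U$ lies within $6m\eta$ of an eigenvalue of $DV$.

The degree of $p$ is at most $m^2$, so Bernstein's inequality gives $|p'|\le2m^2e^{6m}$ on the closed unit disk. Consequently

$$\max_{\Lambda(U)}|p|\le\tfrac14+12m^3e^{-m}\le\tfrac12.$$

Thus $\tau(U)\le73m^2/K^2$, where $K\ge(\log^*m)/5$. The last assertion is Lemma 2.3(c). □

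Theorems 5.4, 6.1 and 6.4 together give our main result on the quantity (3.4).

**Theorem 6.5** *There are absolute constants $c,C>0$ such that for all integers $m\ge2$,*

$$c\,\frac{m^2}{(\log^*m)^2}\le T(m,\delta)\le75m^2\qquad\text{if }0<\delta\le\tfrac12,$$

*and*

$$c\,\frac{m^2}{(\log^*m)^2}\le T(m,\delta)\le C\,\frac{m^2}{(\log^*m)^2}\qquad\text{if }0<\delta\le e^{-7m^2}.$$

*The lower bounds remain valid if the supremum in (3.4) is restricted to real symmetric positive definite matrices.*

*Proof.* The upper bounds follow from (2.1) and Theorems 6.1 and 6.4, the case $d=1$ being trivial. For $m\ge180$, apply Theorem 5.4 with $M=m^2$. Every unitary model $U$ of the resulting pair satisfies

$$\tau(U)\ge\min\Big\{m^2,\ \frac{\log2}{2C_2}\cdot\frac{m^2}{(\log^*m)^2}\Big\}.$$

For $m<180$, the lower bound follows from $\tau(U)\ge1$ after decreasing $c$. □

## 7 Conclusions

Replacing a matrix by a unitary model preserves the GMRES residual norms, but it can nearly square the number of steps needed by an eigenvalue bound. For the matrices of Theorem 5.4, the spectrum of $A$ certifies a reduction by $\delta$ after $m$ steps. The spectrum of any unitary model needs $cm^2/(\log^*m)^2$ steps to certify a reduction by $1/2$. In the worst case over the class (1.2), almost all of the loss in Liesen's bound therefore occurs before the spectrum is replaced by an arc.

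These are worst-case statements about the unitary factors of a complete run. Our examples are very ill conditioned, the constants have not been optimized, and for a particular system the whole spectrum may be much more informative than its largest gap. For $e^{-7m^2}<\delta\le1/2$ we have determined $T(m,\delta)$ only up to a factor of order $(\log^*m)^2$. We do not know whether $T(m,1/2)$ has the order $m^2$.
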